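# Minimax Reinforcement Learning in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime (DTR) assigns $K$ successive treatments to a patient, each in light of the history so far. Let $N=|\mathcal S||\mathcal X|$ be the number of complete state-treatment histories. Zhang and Bareinboim (2019) learn an unknown DTR over $T$ episodes with regret $\tilde O(K\sqrt{NT})$, and they state a lower bound of order $\sqrt{NT}$. We give an algorithm that, on large domains, goes below this stated lower bound for every $K\ge2$, and we prove a matching lower bound. For fixed $K$, with $m$ states and $m$ treatments per stage, the minimax regret for large $T$ has exact order
$$\frac{\sqrt{NT}}{(\log m)^{K/2-1+2^{-K}}}.$$
The saving compounds over stages and becomes polynomial in $N$. For long regimes with many treatments and sufficiently many states, the minimax regret is $|\mathcal X|^{1/4+o(1)}\sqrt{|\mathcal S|T}$.

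## 1 Introduction

A chronic disease is seldom treated by a single decision. The clinician chooses a therapy, observes the response, and chooses again. Dynamic treatment regimes [15] formalize this process. In a two-stage cancer protocol, for example, baseline measurements $S_1$ guide an induction therapy $X_1$. The response $S_2$ then guides a follow-up therapy $X_2$, and an outcome $Y$ is recorded. When the regime is learned online, the regret measures how much the patients lose during learning.

Zhang and Bareinboim [22] analyze this problem for finite domains. Let $\mathcal S$ and $\mathcal X$ be the sets of state sequences and treatment sequences, and let $N=|\mathcal S||\mathcal X|$. Their main result [22, Thm. 1] bounds the regret of UC-DTR by $O(K\sqrt{NT\log(KNT/\delta)})$ with probability $1-\delta$. They also state that expected regret $0.05\sqrt{NT}$ is unavoidable whenever every domain has at least two elements and $T\ge N$ [22, Thm. 3].

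Later work shrinks the domains when a sparser causal diagram is known [23], or improves the factors multiplying $\sqrt{NT}$. Algorithms for game trees sharpen the dependence on the horizon [3, 9, 24], and Zamir et al. [21] remove the logarithms for tabular Markov decision processes. On the full tree of histories, none of these guarantees is below order $\sqrt{NT}$. The lower bounds they match concern the worst tree or process of a given size, which need not alternate states and treatments as a DTR does. Wang et al. [19] state the rate $\sqrt{NT}$ in a different model, where an adversary changes the transitions between episodes.

We show that the alternation helps. To choose $X_1$, the learner needs only the optimal *value* of each continuation. This value averages a maximum over many states, so each maximum may be estimated with enormous variance, provided the bias is small. Such an estimate can be formed while examining only a small fraction of the treatments closely.

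Our contributions are the following. (1) We give an algorithm, EX-DTR, that improves [22, Thm. 1] and shows that [22, Thm. 3] is false for every $K\ge2$ (Thm. 1). (2) We prove a lower bound that matches it, including the power of the logarithm (Thm. 2). (3) We show that the lower bound persists for a learner who knows a certain full-support observational distribution (Thm. 3).

Several ideas come from elsewhere. Kong et al. [11] and Lee et al. [12] show that optimal values of linear contextual bandits can be easier to estimate than optimal policies, the latter by approximating the maximum with polynomials. Logarithmic savings from polynomial approximation, and moment-matching lower bounds, are classical in functional estimation [13, 6, 17, 20]. The polynomials for OR, their duals and their degree-weight trade-offs are studied in [14, 16, 4, 5, 10]. Our tournament follows [8, 7]. What is new here is that the saving multiplies across stages, that it survives when exploration is charged as regret, and the resulting minimax rate.

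### 1.1 Preliminaries

We write $\bar x_k=(x_1,\dots,x_k)$, $z^+=\max\{z,0\}$ and $\|Z\|_p=(E|Z|^p)^{1/p}$. The indicator of an event is $I\{\cdot\}$, and TV denotes total variation distance. The constants $C,c,m_0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2 Optimizing Dynamic Treatment Regimes Online

We use the model of [22].

**Definition 1 (DTR).** A $K$-stage DTR is a structural causal model with finite states $S_k\in\mathcal S_k$, finite treatments $X_k\in\mathcal X_k$ and an outcome $Y\in[0,1]$, generated in the order $S_1,X_1,\dots,S_K,X_K,Y$. Each variable is a function of its predecessors and of an unobserved variable $U$. We put $\mathcal S=\prod_k\mathcal S_k$ and $\mathcal X=\prod_k\mathcal X_k$.

In each episode a fresh $U$ is drawn, and the learner sets the treatments by a history-dependent policy. The episode is then governed by the unknown interventional kernels $P_{\bar x_k}(s_{k+1}\mid\bar s_k)$ and $P_{\bar x_K}(y\mid\bar s_K)$ [22, Eq. (1)]. If $V^*$ is the best expected outcome of a policy, the regret is $R(T)=\sum_{t\le T}(V^*-Y^t)$. The minimax regret $\mathfrak R_T$ is the infimum over algorithms of the supremum of $E[R(T)]$ over DTRs with the given domains.

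The histories form a tree. A *chance node* $u=(\bar s_j,\bar x_j)$ has *height* $K-j$. Its children $h=(u,s)$ are *decision nodes* of the same height. At height $0$, let $V(u)$ be the mean outcome. Elsewhere let
$$V(u)=\sum_sP(s\mid u)V(u,s),\qquad V(h)=\max_xV(h,x).$$
A *visit* to a node is the remainder of an episode that reaches it. The *cost* of a visit is the sum of the gaps $V(h)-V(h,x)\ge0$ over the decisions made during it. By telescoping, $E[R(T)]$ is the expected cost of $T$ visits to the root.

The size of the saving is controlled by one parameter.

**Definition 2.** A number $w\ge1$ is *admissible* if $2^{w-1}\le|\mathcal S_k|$ for all $k\ge2$ and $w^2\log_2(2w)\le|\mathcal X_k|$ for all $k$. In particular, $w=1$ is always admissible.

### 2.1 The EX-DTR Algorithm

The algorithm is built from the leaves upward. Each chance node has a routine Learn that keeps its cost low. Each chance node below the root also has a routine Eval that estimates its value to accuracy $\epsilon$.

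The central step estimates $V(h)$ at a decision node. Split the treatments into $a^2$ groups, and let $Z_1,Z_2,\dots$ be the best values in independently sampled groups, with distribution function $F$. Then $F(t)=1$ for $t\ge V(h)$, and $F(t)\le1-a^{-2}$ otherwise. A polynomial of degree $O(a)$ separates these two cases. Since $I\{Z_1,\dots,Z_i\le t\}$ is unbiased for $F(t)^i$, it suffices to examine $O(a)$ of the $a^2$ groups. The variance grows by a factor $2^{O(a)}$, which the average over states absorbs.

We use the polynomials
$$q_n(y)=\frac{U_{n-1}(\sqrt y)^2}{n^2}=\sum_{i=0}^{n-1}q_{n,i}\,y^i,$$
where $U_{n-1}$ is the Chebyshev polynomial of the second kind.

Fix an admissible $w$, and let $a=2^J$ be the largest power of two not exceeding $\max\{1,w/60\}$. At height $k$, with $S$ states and $A$ treatments at that stage, define
$$M_k=w^{1-2^{-k}},\qquad D_0=3,\qquad D_k'=C_1AD_{k-1}/w,\qquad D_k=C_3SD_k'.\tag{1}$$
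The universal constants $C_1,C_2,C_3$ are chosen large, in that order. Note that $M_k^2=wM_{k-1}$.

**Algorithm 1: routines at a decision node $h$ of height $k$.** Here Eval$(x,\epsilon)$ plays $x$ and runs Eval at the child $(h,x)$. The number $\rho\in[0,1]$ is a reference level.

**Test$(x,\rho,\epsilon)$.** Let $i_0\ge0$ be the least integer with $2^{i_0}\epsilon\ge1$. For $i=i_0,\dots,1$, stop and return $\rho$ if Eval$(x,2^i\epsilon)<\rho-3^i\epsilon$. If this never happens, return $\max\{\text{Eval}(x,\epsilon),\rho\}$.

**Knockout$(\mathcal B,\rho,\epsilon)$.** Start with the set of treatments $\mathcal B$. In round $i=0,1,\dots$, pair the survivors, with at most one bye. Run Test$(\cdot,\rho,(3/4)^i\epsilon)$ on both members of each pair, and keep the one with the larger result. Return the last survivor.

**Select$(\epsilon)$.** If $\epsilon\ge1$, return any treatment. Otherwise let $x_0=$ Select$(2\epsilon)$, $\rho=$ Eval$(x_0,\epsilon)$ and $y=$ Knockout(all treatments, $\rho,\epsilon$). Return $y$ if Test$(y,\rho,\epsilon)>\rho$, and $x_0$ otherwise.

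**Extrapolate$(\epsilon)$.**

1. Let $x_0=$ Select$(M_k\epsilon)$ and $\rho=$ Eval$(x_0,\epsilon)$.
2. For $j=0,\dots,J$, put $a_j=a/2^j$ and $\epsilon_j=4^j\epsilon$. Split the treatments into $a_j^2$ groups of nearly equal size.
3. For each $j$ and each $l=1,\dots,4a_j$, draw one of these groups $\mathcal B$ uniformly, and let $y=$ Knockout$(\mathcal B,\rho,\epsilon_j)$. Let $Z_{j,l}$ be the median of $4J+3$ runs of Test$(y,\rho,\epsilon_j)$, minus $36\epsilon_j$.
4. With $\hat q_j(t)=\sum_iq_{4a_j,i}\,I\{Z_{j,l}\le t\text{ for all }l\le i\}$, return
$$\hat V=\rho+\int_\rho^1\Big(1-\prod_{j=0}^J\hat q_j(t)\Big)dt.\tag{2}$$

**Algorithm 2: EX-DTR.** Run Learn at the root. At height $0$, Learn has nothing to decide. The following applies at height $k$.

**Learn$(h)$, at a decision node.** Use blocks of $n=1,2,4,\dots$ visits. In each block start Select$\big(\sqrt{AM_{k-1}D_{k-1}/n}\big)$. If it returns $x$ before the block ends, play $x$ for the rest of the block, using a fresh copy of Learn at $(h,x)$.

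**Learn$(u)$, at a chance node.** Run a separate copy of Learn at each child $(u,s)$.

**Eval$(u,\epsilon)$.** If $\epsilon\ge1$, return $0$ without any visit. Otherwise, at height $0$, average $\lceil2/\epsilon^2\rceil$ outcomes. At height $k\ge1$, return the median of seven runs of the following.

1. Make $n=\lceil C_2SD_k'/\epsilon^2\rceil$ visits. Divide the visits to each child $(u,s)$ into phases of lengths $2^i$, $i=0,1,\dots$.
2. In phase $i$, run Extrapolate$\big(\sqrt{D_k'/2^i}\big)$. Give the unused visits of the phase to a fresh copy of Learn at $(u,s)$.
3. Let $n_s$ count the visits to $(u,s)$, and let $\hat V_s$ be the estimate from its last complete phase. Return $\sum_{s:n_s>0}(n_s/n)\hat V_s$, clipped to $[0,1]$.

### 2.2 Theoretical Analysis

All proofs are in Appendix I. Define
$$\alpha_K=K-2+2^{1-K},$$
so that $\alpha_1=0$, $\alpha_2=1/2$, $\alpha_3=5/4$ and $\alpha_4=17/8$.

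**Theorem 1.** *Let $w$ be admissible. For every DTR and every $T\ge1$, EX-DTR satisfies*
$$E[R(T)]\le\sqrt{C^K\,NT/w^{\alpha_K}}.\tag{3}$$
*Moreover, let $\kappa=\min\{1,C^Kw^{-\alpha_K}\}$ and $\delta\in(0,1)$. There is an algorithm, given only the domains and $\delta$, such that with probability at least $1-\delta$,*
$$R(T)\le C\sqrt{\kappa\,NT\,\ln\frac{\log_2(4T)}{\delta}}\qquad\text{for all }T\ge1.\tag{4}$$

Up to a universal constant, (4) improves [22, Thm. 1] for all domain sizes. The case $\kappa=1$ rests on a standard mirror descent argument [1]. The new content is the factor $w^{-\alpha_K}$.

For any $K\ge2$ and sufficiently large domains, the right side of (3) is less than $0.05\sqrt{NT}$. Hence [22, Thm. 3] is false as stated. Its proof adds up an $|\mathcal X|$-armed bandit lower bound over all state sequences. This compares the learner with the best treatment sequence for each state sequence. For $K\ge2$ that benchmark need not be a policy, because $X_1$ cannot depend on $S_2$. The next theorem is a valid replacement.

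**Theorem 2.** *Suppose $|\mathcal S_k|=S\ge m_0$ and $|\mathcal X_k|=A\ge m_0$ for all $k$. Let $w=\min\{\log_2S,\sqrt A\}$. For every $T\ge N^3$,*
$$\mathfrak R_T\ge c^K\,S^{-10/\sqrt A}\sqrt{NT/w^{\alpha_K}}.\tag{5}$$
*This holds even if the transitions are known to be uniform and the outcomes are Bernoulli with means in $[1/4,1/2]$.*

When $\log_2S\le\sqrt A$, the factor $S^{-10/\sqrt A}$ is at least $2^{-10}$. The two theorems therefore combine as follows.

**Corollary 1.** *Assume the setting of Thm. 2.*

*(a) If $\log_2S$ is admissible, for instance if $S=A$, then*
$$c^K\le\frac{\mathfrak R_T}{\sqrt{NT/(\log_2S)^{\alpha_K}}}\le C^K.$$

*(b) Fix $\eta>0$. If $A$ is large in terms of $\eta$, $S\ge2^{\sqrt A}$, and $K$ is large in terms of $\eta,S,A$, then*
$$|\mathcal X|^{1/4-\eta}\sqrt{|\mathcal S|T}\le\mathfrak R_T\le|\mathcal X|^{1/4+\eta}\sqrt{|\mathcal S|T}.$$

Part (a) gives the exact order for each fixed $K$. In part (b), the exponent of $|\mathcal X|$ is half of that in the earlier upper bounds.

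## 3 Learning with Confounded Observations

Zhang and Bareinboim also allow the learner to know the observational distribution of $(\bar S_K,\bar X_K,Y)$. Thm. 1 does not need this information. In the worst case it does not help either.

**Theorem 3.** *Let $P^\circ$ be the uniform distribution on $\mathcal S\times\mathcal X\times\{0,1\}$. The bound (5) remains true when the supremum defining $\mathfrak R_T$ is restricted to DTRs whose observational distribution is $P^\circ$.*

Other observational distributions may still be informative, as in the examples of [22].

## 4 Conclusion

The number of histories overstates the cost of learning a DTR. Averaging over states lets the learner compare early treatments without finding the best later ones, and this advantage multiplies across stages.

Our constants are large, so the results identify rates rather than a practical trial design. The factor $w^{-\alpha_K}$ gives no gain for binary domains, and the base of the exponential in $K$ is determined only up to a constant in Cor. 1(a). Whether binary DTRs admit a polynomial saving remains open.

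## Appendix I. Proofs

### Proof of Theorem 1

Every call uses fresh visits and fresh randomness, so its guarantees hold conditionally on the past. We analyze each call as if it ran to completion. An interrupted call costs no more, because costs are nonnegative. All bounds on numbers of visits hold surely.

We use one fact about medians. Let $r$ be odd, and let $Z$ be the median of $r$ independent estimates of $v$, each with $L^2$ error at most $\epsilon$. Chebyshev's inequality and a union bound over subsets give
$$P(|Z-v|>t\epsilon)\le(2/t)^r\qquad(t\ge1).\tag{6}$$
Integrating, $\|Z-v\|_2\le\sqrt{12}\,\epsilon$ for $r\ge3$, and $\|Z-v\|_6\le3\epsilon$ for $r=7$.

We prove two statements about chance nodes of height $k$ by induction.

- **(E$_k$)**, for $k<K$. For every $\epsilon>0$, Eval makes at most $D_k/\epsilon^2$ visits, has expected cost at most $M_kD_k/\epsilon$, and returns a number in $[0,1]$ with $L^6$ error at most $\epsilon$.
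- **(L$_k$)**, for $k\le K$. The first $n$ visits of Learn have expected cost at most $M_k\sqrt{D_kn}$.

At height $0$ all costs vanish, and Hoeffding's inequality gives the error bound. The case $\epsilon\ge1$ is trivial at every height.

Now assume both statements at height $k-1$, and fix a decision node $h$ of height $k$. Write
$$D=D_{k-1},\quad G=M_{k-1}D\ge D,\quad M=M_k,\quad D'=D_k',\quad v_x=V(h,x),\quad v^*=V(h).$$
For a reference level $\rho$, put $v_x^\rho=\max\{v_x,\rho\}$ and $\gamma=(v^*-\rho)^+$.

**Lemma 1.** *Test$(x,\rho,\epsilon)$ makes $O(D/\epsilon^2)$ visits, has expected cost $O(G/\epsilon+\gamma D/\epsilon^2)$, and estimates $v_x^\rho$ with $L^2$ error at most $9\epsilon$. Knockout$(\mathcal B,\rho,\epsilon)$ obeys the same bounds on visits and cost, multiplied by $|\mathcal B|$. Its winner $y$ satisfies $\|\max_{x\in\mathcal B}v_x^\rho-v_y^\rho\|_2\le72\epsilon$.*

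*Proof.* Imagine that all the estimates in Test are drawn, and let $\xi_i$ be the error at accuracy $2^i\epsilon$. Summing geometric series, the visits number $O(D/\epsilon^2)$, and the expected cost below $h$ is $O(G/\epsilon)$.

Each visit also costs $v^*-v_x\le\gamma+(\rho-v_x)^+$ at $h$. Step $i_0$ makes no visit, and step $i-1$ is reached only if $\rho-v_x\le3^i\epsilon+|\xi_i|$. So the term $(\rho-v_x)^+$ contributes, in expectation, at most
$$\sum_{i\ge1}2\cdot3^i\epsilon\cdot\frac{D}{4^{i-1}\epsilon^2}=\frac{24D}{\epsilon}.$$

If Test stops at step $i\ge1$, its error is $(v_x-\rho)^+$. When this is positive, $|\xi_i|>3^i\epsilon+(v_x-\rho)$, so the error is at most $|\xi_i|^3/(9^i\epsilon^2)$. Since $\|\xi_i\|_6\le2^i\epsilon$, the total $L^2$ error is at most $\epsilon+\sum_{i\ge1}(8/9)^i\epsilon=9\epsilon$.

Round $i$ of Knockout makes at most $2|\mathcal B|/2^i$ tests. Both $\sum_i2^{-i}(16/9)^i$ and $\sum_i2^{-i}(4/3)^i$ converge, which bounds the visits and the cost. In one round, the largest surviving $v_x^\rho$ drops by at most the two errors in its holder's match. The total drop has $L^2$ norm at most $\sum_i18(3/4)^i\epsilon=72\epsilon$. ∎

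**Lemma 2.** *Select$(\epsilon)$ makes $O(AD/\epsilon^2)$ visits, has expected cost $O(AG/\epsilon)$, and returns $x$ with $\|v^*-v_x\|_2\le83\epsilon$.*

*Proof.* Assume $\epsilon<1$, and let $\theta$ be the result of the last Test. By Lem. 1, $\|\theta-\max\{v^*,\rho\}\|_2\le81\epsilon$. If $\theta>\rho$, then $x=y$ and $\theta$ is an estimate of $v_y$ at accuracy $\epsilon$. Otherwise $x=x_0$ and $\theta=\rho$. So $|v_x-\theta|$ is at most the sum of two errors of $L^2$ norm at most $\epsilon$. Since $0\le v^*-v_x\le\max\{v^*,\rho\}-v_x$, the accuracy claim follows.

Applied to Select$(2\epsilon)$, this claim gives $E[v^*-v_{x_0}]=O(\epsilon)$ and $E\gamma=O(\epsilon)$. By (E$_{k-1}$) and Lem. 1, the work after the recursive call takes $O(AD/\epsilon^2)$ visits and has expected cost $O(AG/\epsilon)$. Sum over the accuracies $\epsilon,2\epsilon,4\epsilon,\dots$. ∎

**Lemma 3.** *We have $q_n(1)=1$ and $\sum_i|q_{n,i}|\le9^n$. For $y\in[0,1)$,*
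$$0\le q_n(y)\le\min\Big\{1,\frac1{n^2(1-y)}\Big\},\qquad 1-q_n(y)\le n^2(1-y).$$

*Proof.* The identity $q_n(\cos^2\theta)=\sin^2(n\theta)/(n^2\sin^2\theta)$ gives $q_n(1)=1$ and the first displayed bound. Markov's polynomial inequality then gives $|q_n'|\le(n-1)^2$ on $[0,1]$, hence the second. By the recurrence $U_{i+1}(z)=2zU_i(z)-U_{i-1}(z)$, the absolute values of the coefficients of $U_i$ sum to at most $3^i$. ∎

**Lemma 4.** *Let $k<K$. Extrapolate$(\epsilon)$ makes at most $D'/\epsilon^2$ visits and has expected cost $O(MD'/\epsilon)$. Its output satisfies*
$$|E\hat V-v^*|=O(\epsilon),\qquad\|\hat V-v^*\|_2=O(\sqrt S\,\epsilon).$$

*Proof.* We use $\sqrt w\le M\le w\le A$, $w/120\le a\le w$ and $G/M=MD/w$. By Lem. 2,
$$\|\gamma\|_2\le\|v^*-\rho\|_2\le84M\epsilon.$$

*Visits and cost.* Step 1 makes $O(AD/(M\epsilon)^2+D/\epsilon^2)=O(AD/(w\epsilon^2))$ visits. Its expected cost is
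$$O\big((AG/M+G+MD)/\epsilon\big)=O\big(MAD/(w\epsilon)\big).$$
Admissibility gives $(4J+3)a_j^2\le4A$. Hence scale $j$ is charged, in the bounds of Lem. 1, as $O(A/a_j)=O(2^jA/w)$ tests at accuracy $4^j\epsilon$. Summing over $j$ gives $O(AD/(w\epsilon^2))$ visits and expected cost
$$O\Big(\frac Aw\Big(\frac G\epsilon+\frac{D\,E\gamma}{\epsilon^2}\Big)\Big)=O\Big(\frac{MAD}{w\epsilon}\Big).$$
Choose $C_1\ge1$ to dominate the constant in the number of visits.

*One probe.* Condition on $\rho$, and put $v=\max\{v^*,\rho\}=\rho+\gamma$. The $Z_{j,l}$ are then independent. Let $F_j$ be their distribution function at scale $j$. Since $v_y^\rho\le v$, inequality (6) with $r=4J+3$ and error $9\epsilon_j$ gives
$$E(Z_{j,l}-v)^+\le9\epsilon_j\int_4^\infty(2/t)^r\,dt\le\frac{5\epsilon_j}{a^4},\qquad\|(Z_{j,l}-v)^+\|_2\le32\epsilon_j.\tag{7}$$
With probability at least $a_j^{-2}$, the sampled group contains an optimal treatment. Given this, $\|Z_{j,l}-v\|_2\le(32+72+36)\epsilon_j$, so $Z_{j,l}>v-200\epsilon_j$ with probability at least $1/2$. By Lem. 3,
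$$q_{4a_j}(F_j(t))\le1/8\qquad\text{for }t\le v-200\epsilon_j.\tag{8}$$

*Bias.* By independence, the product in (2) has conditional mean $\Pi(t)=\prod_jq_{4a_j}(F_j(t))$, and all these factors lie in $[0,1]$. Thus
$$E[\hat V\mid\rho]-v=\int_v^1(1-\Pi(t))\,dt-\int_\rho^v\Pi(t)\,dt.$$
By Lem. 3 and (7), the first integral is at most
$$\sum_j16a_j^2\int_v^1(1-F_j(t))\,dt\le\frac{80(J+1)\epsilon}{a^2}\le80\epsilon.$$
By (8), $\Pi(t)\le8^{-j-1}$ when $t\le v-200\epsilon_j$ and $j\le J$. So the second integral is at most
$$200\epsilon\sum_{j\ge0}(4/8)^j+8^{-J}\gamma=400\epsilon+\gamma/a^3.$$
Now $E\gamma/a^3=O(\epsilon)$ and $0\le v-v^*\le|\rho-v_{x_0}|$. Averaging over $\rho$ proves the bias bound.

*Second moment.* The integrand in (2) vanishes for $t\ge\max_{j,l}Z_{j,l}$. Its absolute value is at most $1+9^{8a}$, by Lem. 3 and $\sum_j4a_j\le8a$. Therefore
$$|\hat V-\rho|\le(1+9^{8a})\Big(\gamma+\sum_{j,l}(Z_{j,l}-v)^+\Big).$$
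By (7), $\|\hat V-v^*\|_2=O(a^29^{8a}\epsilon)=O(2^{30a}\epsilon)$. Finally, $2^{30a}\le\max\{2^{30},2^{w/2}\}=O(\sqrt S)$ by admissibility. ∎

**Lemma 5.** *Statement (L$_k$) holds, and so does (E$_k$) if $k<K$.*

*Proof.* By Lem. 2 and (L$_{k-1}$), a block of length $n$ in Learn$(h)$ has expected cost at most $O(\sqrt{AGn})+M_{k-1}\sqrt{Dn}$. We have
$$M_{k-1}^2D\le AG=M^2AD/w\le M^2D'.$$
Summing over blocks, the first $n$ visits of Learn$(h)$ have expected cost $O(M\sqrt{D'n})$.

At a chance node, condition on the sequence of states in its first $n$ visits. The runs at different children are independent of this sequence and of one another. Since $\sum_s\sqrt{n_s}\le\sqrt{Sn}$, Learn$(u)$ has expected cost $O(M\sqrt{SD'n})$.

In Eval, Lem. 4 shows that Extrapolate finishes within its phase. Phase $i$, including the unused visits, has expected cost $O(M\sqrt{D'2^i})$. So each of the seven runs has expected cost $O(M\sqrt{SD'n})$.

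If $n_s>0$, the last complete phase at $s$ has length greater than $n_s/4$. Given the state sequence, the $\hat V_s$ are therefore independent, with bias $O(\sqrt{D'/n_s})$ and variance $O(SD'/n_s)$. As an estimate of $\sum_s(n_s/n)V(u,s)$, their weighted sum has
$$\text{bias }O\Big(\sum_s\frac{\sqrt{D'n_s}}n\Big)=O\Big(\sqrt{\frac{SD'}n}\Big),\qquad\text{variance }O\Big(\sum_s\frac{n_sSD'}{n^2}\Big)=O\Big(\frac{SD'}n\Big).$$
Also $\|\sum_s(n_s/n)V(u,s)-V(u)\|_2\le n^{-1/2}$. For large $C_2$, one run thus has $L^2$ error at most $\epsilon/3$, and by (6) the median has $L^6$ error at most $\epsilon$.

None of the implied constants depends on $C_3$. A large $C_3$ now gives the required bounds on visits and costs. ∎

*Proof of (3).* By (1), $M_K^2D_K=3(C_1C_3)^KNw^{-\alpha_K}$. Apply (L$_K$). ∎

*Proof of (4).* We first recall why expected regret $O(\sqrt{NT})$ is attainable. For a complete history $z=(\bar s_K,\bar x_K)$, let $\mu_z$ be the product of a policy's treatment probabilities, and let $p_z=P_{\bar x_K}(\bar s_K)$. The vectors $\mu$ form a convex set, and
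$$\sum_z\mu_z=|\mathcal S|,\qquad\sum_zp_z=|\mathcal X|,\qquad\sum_z\mu_zp_z=1.$$
Run mirror descent on this set with potential $-2\sum_z\sqrt{\mu_z}$ and step $\eta$, starting at the minimizer of the potential. Use the unbiased loss estimates $\hat\ell_{t,z}=(1-Y^t)I\{z^t=z\}/\mu_{t,z}$.

For nonnegative losses, the regret of this method is at most the range of the potential divided by $\eta$, plus $\eta\sum_{t,z}\mu_{t,z}^{3/2}\hat\ell_{t,z}^2$ (see [1]). By Cauchy–Schwarz, the range is at most $2|\mathcal S|\sqrt{|\mathcal X|}$, and each round contributes in expectation at most $\eta\sum_zp_z\sqrt{\mu_{t,z}}\le\eta\sqrt{|\mathcal X|}$. Optimizing $\eta$ gives $\sqrt{8NT}$, and doubling removes the need to know $T$.

Taking the algorithm with the better guarantee, we have $E[R(t)]\le\sqrt{Qt}$ for all $t$, where $1\le Q=O(\kappa N)$. The process $R(t)$ is a nondecreasing process plus a martingale with increments in $[-1,1]$. By Doob's inequality, $E\max_{t\le\tau}|R(t)|\le3\sqrt{Q\tau}$.

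We boost the confidence by elimination among copies, in the spirit of [18]. For a block of $n$ episodes and a failure probability $\delta'$, put
$$m=\lceil8\ln(1/\delta')\rceil,\qquad\tau=\lceil2n/m\rceil,\qquad\beta=12\sqrt{Q\tau}.$$
Run $m$ independent copies in rotation. After each round, drop any copy whose total outcome trails that of more than $m/2$ active copies by more than $2\beta$.

Call a copy good if, run alone, it has $\max_{t\le\tau}|R(t)|\le\beta$. Each copy is good with probability at least $3/4$. So with probability at least $1-\delta'$, more than $m/2$ copies are good. On this event no good copy is dropped in the first $\tau$ rounds, and the block ends within those rounds. Any copy whose regret exceeds $3\beta$ at the end of a round is dropped.

Hence, if $n\ge m$, the regret at every time in the block is at most $m(3\beta+1)=O(\sqrt{Qmn})$. If $n<m$, it is at most $n\le\sqrt{mn}$. Use blocks $n=2^i$ with $\delta'=\delta/(i+2)^2$ for $i\ge0$, and sum. ∎

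### Proof of Theorems 2 and 3 and Corollary 1

All subtrees below have uniform transitions and Bernoulli outcomes with means in $[1/4,1/2]$. All priors have finite support.

A *strategy* makes a bounded number of visits. It may randomize and stop adaptively, and its *transcript* lists its choices and observations. When several subtrees are drawn independently, the probability of a transcript is a factor determined by the strategy times one likelihood per subtree. So likelihood ratios multiply, and the subtrees remain independent given the transcript.

**Lemma 6.** *Let $\omega_1,\dots,\omega_m$ be independent random subtrees, and let $\mathcal H_i$ be the transcript of a strategy's visits to $\omega_i$. Let $f_i\ge0$, and suppose $Ef_i(\omega_i,\mathcal H_i)\le f_i^*$ for every strategy that visits only $\omega_i$. Then every strategy satisfies $E\prod_if_i(\omega_i,\mathcal H_i)\le\prod_if_i^*$.*

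*Proof.* Let $W_i(\mathcal H)$ be the supremum of the conditional expectation of the final value of $f_i$, over all ways to continue on $\omega_i$ from $\mathcal H$ or to stop. Then $W_i(\emptyset)\le f_i^*$ and $W_i(\mathcal H)\ge E[f_i(\omega_i,\mathcal H)\mid\mathcal H]$. A further visit cannot increase $W_i$ in conditional expectation. Each visit changes one factor, so $\prod_iW_i(\mathcal H_i)$ is a supermartingale. Optional stopping and posterior independence finish the proof. ∎

From now on $w=\min\{\log_2S,\sqrt A\}$ and $M_k=w^{1-2^{-k}}$. For a small universal $c_0$, define
$$B_k=S^{-20/\sqrt A}(c_0SA/w)^k.$$

**Lemma 7.** *For every $k\ge1$ and integer $n\ge(SA)^{3k}$, there are priors $\nu_0,\nu_1$ on subtrees rooted at a chance node of height $k$ such that:*

1. *The root value is $1/2$ under $\nu_1$, and at most $1/2-\sqrt{B_k/n}$ under $\nu_0$.*
2. *For every strategy making at most $n$ visits, the two laws of the transcript are within TV distance $1/S$.*
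3. *Under either prior, every strategy making $n$ visits incurs cost at least $M_k\sqrt{B_kn}$ with probability at least $1-1/S$.*

*Proof.* We use induction on $k$. Half of the states will lead to *signal nodes*, which hide the difference in value. The others will lead to *costly nodes*, which make visits expensive.

**Step 1: signal nodes.** Put
$$d=\min\big\{\lceil3\ln S\rceil,\lfloor\sqrt{A/7}\rfloor\big\},\qquad m=7d^2,\qquad g=\lfloor A/m\rfloor,\qquad n'=\lceil2n/S\rceil.$$
Then $d=O(w)$ and $A/(14d)\le dg\le A$.

Nisan and Szegedy [16] prove that a polynomial within $1/3$ of OR at every point of $\{0,1\}^m$ has degree at least $\sqrt{m/6}>d$. By linear programming duality, there is $\psi:\{0,1\}^m\to\mathbb R$ that is orthogonal to all polynomials of degree at most $d$, with $\sum_b|\psi(b)|=1$ and $\psi(0)\ge1/3$. The distributions $\mu_0=2\psi^+$ and $\mu_1=2(-\psi)^+$ give the same mean to every such polynomial. Moreover $\mu_0(0)\ge2/3$ and $\mu_1(0)=0$.

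We use *good* children, of value $1/2$, and *bad* children, of value at most $1/2-\Delta$.

- If $k\ge2$, draw them from the priors $\nu_1$ and $\nu_0$ of height $k-1$ with budget $n''=\lceil16n'/(dg)\rceil\ge(SA)^{3(k-1)}$. Put $\Delta^2=B_{k-1}/n''$.
- If $k=1$, they are leaves with means $1/2$ and $1/2-\Delta$. Here $\Delta^2=dg/(16r_0^2n')\le1/16$, with $r_0=4S^{3/d}$.

For large $m_0$ we have $r_0^2=O(S^{20/\sqrt A})$. So in both cases
$$\Delta^2=\Omega\big(SAB_{k-1}/(wn)\big).\tag{9}$$

Fix $m$ disjoint groups of $g$ treatments. Given $b\in\{0,1\}^m$, place one good child uniformly at random in each group $i$ with $b_i=1$, and make all other children bad. All draws are independent. A signal node of type $j\in\{0,1\}$ uses $b\sim\mu_j$. Type $1$ always has value $1/2$. Type $0$ has value at most $1/2-\Delta$ when $b=0$.

**Step 2: with $n'$ visits, the two types are within TV distance $S^{-3}$.** Let $E_0$ denote expectation when $b=0$. Let $L_x$ be the likelihood ratio of good to bad for the transcript at child $x$, and let $\Lambda_i$ be the average of $L_x$ over group $i$. For an event $\mathcal E$ of the transcript, define
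$$p_b(\zeta)=E_0\Big[I\{\mathcal E\}\prod_{i=1}^m\big(1+\zeta b_i(\Lambda_i-1)\big)\Big].$$
Then $p_b(1)$ is the probability of $\mathcal E$ given $b$. The coefficient of $\zeta^j$ is a polynomial of degree at most $j$ in $b$, so the terms with $j\le d$ have equal means under $\mu_0$ and $\mu_1$.

Suppose that $|p_b(\zeta)|\le\Phi$ for all $b$, all $\mathcal E$ and all complex $\zeta$ with $|\zeta|=r>1$. Cauchy's estimate for the remaining coefficients gives
$$\mathrm{TV}\le\frac{2\Phi\,r^{-d}}{r-1}.\tag{10}$$

*The case $k\ge2$.* Let $r\le\sqrt S$ and $\sigma=r/g$. The product in $p_b$ has modulus at most $\prod_x(1+\sigma|L_x-1|)$, taken over the $gm$ grouped treatments. Let $n_x$ count the visits to $x$, and put
$$f_x=(1+\sigma|L_x-1|)\,(1+2\sigma)^{-I\{n_x>n''\}}.$$
Consider a strategy that visits only $x$, and let $L'$ be the likelihood ratio after $\min\{n_x,n''\}$ visits. If the strategy continues, the conditional mean of $|L_x-1|$ is at most $L'+1\le|L'-1|+2$. By property 2 at height $k-1$,
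$$E_0f_x\le1+\sigma E_0|L'-1|\le1+2\sigma/S.$$
At most $n'/n''\le dg/16$ treatments have $n_x>n''$. So Lem. 6 allows
$$\Phi=e^{2rm/S}(1+2r/g)^{dg/16}\le2(1+2r/g)^{dg/16},$$
where we used $m=O(\ln^2S)$ and $S\ge m_0$.

If $d=\lceil3\ln S\rceil$, take $r=8$. Then (10) is at most $(e/8)^d\le e^{-d}\le S^{-3}$. Otherwise $d=\lfloor\sqrt{A/7}\rfloor\ge12$ and $g=1$. Take $r=\sqrt S$, so that (10) is at most $S^{d/16-d/2}\le S^{-3}$.

*The case $k=1$.* Take $r=r_0\ge4$. For complex $z$,
$$1+\operatorname{Re}z+\min\{|z|^2/2,\,2|z|\}\ge\max\{|1+z|,\,1/2\}.$$
For real $y>-1$, we have $y-\ln(1+y)\ge\frac14\min\{y^2,|y|\}$. Apply these with $y=\Lambda_i-1$ and $z=\zeta y$, and use the convexity of $L-1-\ln L$. This gives
$$\Psi_i:=1+\operatorname{Re}(\zeta)(\Lambda_i-1)+\frac{2r^2}g\sum_{x\in\text{group }i}(L_x-1-\ln L_x)\ \ge\ \max\big\{|1+\zeta(\Lambda_i-1)|,\tfrac12\big\}.$$
Under $E_0$, each $L_x$ is a martingale. One visit to $x$ increases $-\ln L_x$ in expectation by a Bernoulli relative entropy, which is at most $4\Delta^2$. So a visit to group $i$ increases $\Psi_i$ in expectation by at most $8r^2\Delta^2/g\le(16r^2\Delta^2/g)\Psi_i$, and it leaves the other groups unchanged. Each $\Psi_i$ starts at $1$, so
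$$E_0\prod_{i:b_i=1}\Psi_i\le\exp(16r^2\Delta^2n'/g)=e^d.$$
With $\Phi=e^d$, the bound (10) is at most $(e/4)^dS^{-3}\le S^{-3}$.

**Step 3: costly nodes.** Put
$$H=\lfloor n/(2S)\rfloor,\qquad\beta=\tfrac1{32}\sqrt{AM_{k-1}B_{k-1}H}.$$
We construct a random decision node of value $1/2$ at which any $H$ visits cost at least $\beta$ with probability at least $1/2$. One uniformly chosen treatment $x^*$ has a good child, and the others have bad children, with new parameters given below. Let $P_x$ be the law given $x^*=x$, and let $P_0$ be the law when all children are bad.

For $k=1$, use leaf means $1/2$ and $1/2-\Delta'$, where $\Delta'=\frac14\sqrt{A/H}\le\frac14$. As in [2], Pinsker's inequality gives
$$P_x(n_x>H/2)\le P_0(n_x>H/2)+\sqrt{2\Delta'^2E_0n_x}.$$
The average over $x$ is at most $1/A+\sqrt{1/8}\le1/2$. When $n_{x^*}\le H/2$, the cost is at least $\Delta'H/2\ge\beta$.

For $k\ge2$, draw the children independently from the priors of height $k-1$ with budget $\tau=\lceil H/(AM_{k-1})\rceil$. This budget satisfies
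$$(SA)^{3(k-1)}\le\tau\le2H/(AM_{k-1})\le H/2.$$
Let $\mathcal E_x$ be the event that, within the $H$ visits, $x$ is among the first $\lceil A/16\rceil$ treatments to receive $\tau$ visits. This event is decided using at most $\tau$ visits to $x$. Property 2 therefore gives $P_x(\mathcal E_x)\le P_0(\mathcal E_x)+1/S$. Averaging over $x$,
$$P(\mathcal E_{x^*})\le\tfrac1{16}+\tfrac1A+\tfrac1S.$$

Call a treatment cheap if it receives $\tau$ visits and these cost less than $M_{k-1}\sqrt{B_{k-1}\tau}$. By property 3 and Markov's inequality, there are fewer than $A/32$ cheap treatments with probability at least $1-32/S$. So with probability at least $1/2$, this holds and $\mathcal E_{x^*}$ fails. Then one of two things happens.

- Treatment $x^*$ receives fewer than $\tau$ visits. The cost is at least $(H/2)\sqrt{B_{k-1}/\tau}\ge\beta$.
- At least $A/16$ treatments receive $\tau$ visits. The cost is at least $(A/32)M_{k-1}\sqrt{B_{k-1}\tau}\ge\beta$.

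**Step 4: the chance node.** Attach independent signal nodes to $\lfloor S/2\rfloor$ states and independent costly nodes to the other $S'=\lceil S/2\rceil$ states. For $\nu_1$, the signal nodes have type $1$. For $\nu_0$, they have type $0$, conditioned on at least half of them having $b=0$. By Hoeffding's inequality, this conditioning changes the prior by at most $e^{-\lfloor S/2\rfloor/18}$ in TV.

The root value is $1/2$ under $\nu_1$ and at most $1/2-\Delta/6$ under $\nu_0$. By (9), property 1 holds for small $c_0$.

The sequence of states at the root is independent of the subtrees. By Chernoff's bounds, every state occurs between $H$ and $n'$ times in $n$ visits, except with probability $2Se^{-n/(8S)}$. Fix such a sequence, and switch the unconditioned signal nodes from type $0$ to type $1$ one at a time. Step 2 applies to each switch, because a strategy can simulate all the other subtrees. The total TV distance is at most
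$$S\cdot S^{-3}+2Se^{-n/(8S)}+e^{-\lfloor S/2\rfloor/18}\le1/S.$$
This is property 2.

Finally, let $\chi$ count the costly nodes that receive $H$ visits and incur cost less than $\beta$ in those visits. Treat the state sequence and the signal nodes as the strategy's own randomness. Step 3 and Lem. 6 then give $E2^\chi\le(3/2)^{S'}$, so $P(\chi\ge3S'/4)\le0.9^{S'}$. With probability at least $1-0.9^{S'}-2Se^{-n/(8S)}\ge1-1/S$, the cost is therefore at least
$$\frac{S\beta}8=\Omega\Big(\sqrt{SAM_{k-1}B_{k-1}n}\Big)=\Omega\Big(M_k\sqrt{SAB_{k-1}n/w}\Big).$$
This gives property 3 for small $c_0$. No implied constant depends on $k$ or $c_0$, so the induction closes. ∎

*Proof of Thm. 2.* Apply Lem. 7 with $k=K$ and $n=T$. Under $\nu_1$, every algorithm has expected regret at least
$$\tfrac12M_K\sqrt{B_KT}=\tfrac12\,c_0^{K/2}\,S^{-10/\sqrt A}\sqrt{NT/w^{\alpha_K}}.$$
Some tree in the support gives at least this much, and every such tree is realized by a DTR, as the next proof shows. ∎

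*Proof of Thm. 3.* Consider a tree with uniform transitions and leaf means $\theta(\bar s_K,\bar x_K)\in[1/4,1/2]$. Let $U$ consist of independent uniform variables $\bar S^\circ\in\mathcal S$, $\bar X^\circ\in\mathcal X$ and $\xi\in[0,1]$. The states are $\bar S^\circ$, and without intervention the treatments are $\bar X^\circ$.

Put $p=1/|\mathcal X|$. Let $Y=I\{\xi\le1/2\}$ if the treatment sequence equals $\bar X^\circ$. Otherwise let $Y=I\{\xi\le(\theta-p/2)/(1-p)\}$, where the threshold lies in $[0,1]$. The observational distribution is $P^\circ$. Under any policy, $\bar X^\circ$ is independent of the states and the chosen treatments, so the leaf means are $\theta$. ∎

*Proof of Cor. 1.* For (a), admissibility gives $\log_2S\le\sqrt A$. Use $w=\log_2S$ in both (3) and (5).

For (b), the value $w=\sqrt{A/\log_2A}$ is admissible in (3), while (5) holds with $w=\sqrt A$. Since $K-2\le\alpha_K\le K$,
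$$c^KS^{-10/\sqrt A}\le\frac{\mathfrak R_T}{|\mathcal X|^{1/4}\sqrt{|\mathcal S|T}}\le C^K\sqrt A\,(\log_2A)^{K/4}.$$
Taking first $A$ and then $K$ large puts both sides between $A^{-\eta K}=|\mathcal X|^{-\eta}$ and $A^{\eta K}=|\mathcal X|^{\eta}$. ∎
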